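# Private Text Synthesis and Randomized Bucketing: A Dichotomy for Every Similarity Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao, Chang, Shahin Shamsabadi, Yu and Xiao synthesize text under differential privacy (DP) by hashing similar texts into random buckets and releasing the frequent buckets. We determine when any private mechanism can do this job. Take any metric on a countable set of texts, with $\varepsilon\le1$ and $\delta\le\varepsilon^2/16$. Let $t^*$ be the least threshold such that, for every radius $r$, some $(\varepsilon,\delta)$-DP mechanism reproduces the texts that have $t^*$ neighbors within $r$ and stays near the data. The allowed error may depend on $r$. We prove that $t^*$ is either $\Theta(\log(1/\delta)/\varepsilon)$ or $\Theta(1/\delta)$. The first case holds exactly when the metric admits randomized bucketing at every scale, which is Yu's property A. In the second case, publishing raw texts at random is optimal up to a constant factor.

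The proof extracts a locality-sensitive hash from any private mechanism that locates one cluster of $t\ll1/\delta$ texts. For constant $\varepsilon$ and success probability, the loss in resolution is a tower of height $O(t)$ for general metrics and $O(t^2)$ for lattices under any norm. Both losses are nearly optimal for such mechanisms. For every norm in dimension $d$, we also obtain the best output radius up to $\operatorname{polylog}d$ factors, when $\varepsilon$ is constant, $\delta=d^{-\Theta(1)}$ and the threshold is polylogarithmic.

**Keywords:** differential privacy, text synthesis, locality-sensitive hashing, property A

## 1 Introduction

Prompts, queries and reviews that mean the same thing are rarely the same string. A private heavy-hitter protocol releases a string once about $\log(1/\delta)/\varepsilon$ users hold it, however large the domain. It sees nothing when every user chooses different words.

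The Fre-E2T algorithm of Bao et al. [4] handles this by *bucketing*. It embeds each text, assigns it to a cell of a random grid, and keeps the cells that survive sampling and thresholding. Each surviving cell becomes a synthetic text. Since users compute their cells alone, no trusted curator is needed. The design raises three questions.

**(1) Choice of similarity.** Euclidean distance between embeddings is one way to compare texts. For which others can a small group of similar users be reported privately?

**(2) Choice of architecture.** A curator can compare texts, iterate and train models. Can it succeed under a similarity for which no bucketing works?

**(3) Role of the embedding.** Fre-E2T assumes a map that sends similar texts to nearby vectors. Is such a map necessary, and is it sufficient?

### 1.1 Our Contributions

We answer these questions for thresholds that do not grow with the radius at which texts count as similar.

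**(1) A dichotomy.** For every metric, with $\varepsilon\le1$ and $\delta\le\varepsilon^2/16$, the best such threshold is $\Theta(\log(1/\delta)/\varepsilon)$ or $\Theta(1/\delta)$ (Theorem 6). The first is the cost of releasing exact duplicates, and bucketing attains it. The second is the cost of publishing each raw text with probability $\delta$. Which case holds is decided by property A, a condition introduced in work on the Novikov conjecture [30].

**(2) Private mechanisms yield bucketings.** Suppose that a DP mechanism, given $t\ll1/\delta$ texts of diameter $r$, outputs a text within $R$ of them with constant probability. Then the space has a random partition into buckets of diameter $2R+2r$ that usually keeps together texts at distance $\Omega(r/L)$ (Theorem 3). The factor $L$ does not depend on the space, its size, $r$ or $R$. It follows that an embedding is necessary. It is not sufficient.

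**(3) Quadratic loss for norms.** For translation-invariant metrics with finite balls, $L=O(t^2)$ suffices at constant $\varepsilon$ (Theorem 7). Hence, under every norm in dimension $d$, bucketing has the optimal radius up to a factor $t^2\operatorname{polylog}d$, provided that $\varepsilon\le 1$ and $\delta\le1/(32t\ln d)$ (Theorem 8).

**(4) Tightness.** Under the hypothesis in (2), $L$ must be a tower of height $t/\operatorname{polylog}t$ in general, and at least $t^2/\operatorname{polylog}t$ for invariant metrics (Theorem 9).

## 2 Problem Definition

Let $X$ be a nonempty countable set of texts with a metric $\operatorname{dist}$. We write $B(x,r)$ for closed balls and $\mathrm{TV}$ for total variation distance. A dataset $V$ is a finite multiset of texts, one per user.

**Threat model.** Our lower bounds allow a trusted curator with unlimited computation, so they also apply to distributed protocols with DP outputs. Our privacy guarantees concern the released output.

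### 2.1 Differential Privacy Requirement

**Definition 1 (Differential Privacy).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(V)\in O]\le e^\varepsilon\Pr[\mathcal M(V')\in O]+\delta$$
for every set $O$ and all $V,V'$ that differ by adding or deleting one text.

### 2.2 Utility and Semantic Support Protection

As in [4], a text $v\in V$ is *$(r,t)$-frequent* if at least $t$ texts of $V$ lie in $B(v,r)$. Otherwise it is *$(r,t)$-infrequent*.

**Definition 2 (Synthesizer).** An $(r,R,t)$-synthesizer is an $(\varepsilon,\delta)$-DP mechanism that outputs a finite set of texts and satisfies the following on every dataset.

- *Recall.* For each $(r,t)$-frequent $v$, with probability at least $1/2$ some output is within $R$ of $v$.
- *Precision.* Every output is within $R$ of some input.

The *scale-free threshold* $t^*(X)$ is the least $t$ such that, for every $r>0$, there is an $(r,R,t)$-synthesizer for some finite $R$.

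Our main converse results assume much less.

**Definition 3 (Locator).** An $(r,R,t,p)$-locator is an $(\varepsilon,\delta)$-DP mechanism with output in $X\cup\{\bot\}$. On every dataset of exactly $t$ texts and diameter at most $r$, it outputs a text within $R$ of an input with probability at least $p>0$.

A synthesizer gives a locator with $p=1/2$ by returning any one of its outputs.

**Definition 4 (Semantic Support Protection [4]).** A mechanism has $(r,t,r^*,\delta^*)$-SSP if, for each $(r,t)$-infrequent input $v$, the probability that some output is within $r^*$ of $v$ is at most $\delta^*$.

### 2.3 Bucketing

**Definition 5 (Bucketing).** An $(s,D,\eta)$-bucketing is a random partition of $X$ into sets of diameter at most $D$ that separates each pair at distance at most $s$ with probability at most $\eta$. The space has *property A* if, for all $s,\eta>0$, it has an $(s,D,\eta)$-bucketing for some finite $D$.

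The following standard lemma (see [17]) shows that this is the usual formulation of property A by probability measures. That formulation agrees with Yu's original one on spaces of bounded geometry [16].

**Lemma 1 (Correlated sampling).** *Suppose each $x\in X$ has a distribution $\mu_x$ on $B(x,D)$, with $\mathrm{TV}(\mu_x,\mu_y)\le\eta$ whenever $\operatorname{dist}(x,y)\le s$. Then $X$ has an $(s,2D,2\eta)$-bucketing. Conversely, an $(s,D,\eta)$-bucketing gives such distributions.*

*Proof.* Draw independent standard exponential variables $(e_z)_{z\in X}$, and group the texts $x$ by $\arg\min_z e_z/\mu_x(z)$. Texts $x$ and $y$ both choose $z$ with probability at least $\min(\mu_x(z),\mu_y(z))/\sum_w\max(\mu_x(w),\mu_y(w))$. For close pairs, the sum over $z$ is at least $(1-\eta)/(1+\eta)\ge1-2\eta$. For the converse, let $\mu_x$ be the law of the first text in the bucket of $x$, under a fixed enumeration of $X$. ∎

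## 3 Related Work

Locating a cluster privately has been studied mainly in Euclidean space [23, 28]. Nissim and Stemmer [22] used locality-sensitive hashing for it, and the step from hashing to privacy in Section 4 follows them and [4]. Our contribution is the reverse implication.

The closest lower bounds are those of Narayanan, Mirrokni and Esfandiari [20] and of Peter, Tsfadia and Ullman [25]. They show that $R/r=\widetilde\Omega(\sqrt d/t)$ in Euclidean space. Gaucher et al. [15] recently ruled out dimension-free private mean estimation with unknown covariance. Nikolov and Tang [21] showed that Gaussian noise is nearly optimal among unbiased mean estimators. Theorem 8 covers every norm and every locator, although its dependence on $t$ is weaker than that of [25] in the Euclidean case. Its proof uses fingerprinting [10, 27]. Naor [19] studies random partitions of normed spaces and gives volumetric lower bounds for them.

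For general metrics, Kleinberg and Ligett [18] and Boedihardjo, Strohmer and Vershynin [6] relate pure metric privacy to compactness and packing numbers. Those quantities do not govern our problem, since an infinite set of equidistant texts is easy when $\delta>0$. Bun et al. [8] turn private algorithms into replicable ones. Their construction acts on a sample of many users and gives agreement between samples from one distribution. It does not give a hash of a single text. Andoni, Krauthgamer and Razenshteyn [2] prove a converse similar in spirit to ours, from sketches to embeddings, for norms.

The duality between property A and weighted expansion is known [7, 13], and Lemma 4 is a quantitative form of it. Lemma 5 is a variant of the interior-point lower bound [9], proved by the Ramsey method of [1]. The new step is the random-walk reduction that joins them. To our knowledge, property A has not previously been linked to differential privacy.

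## 4 Synthesizing Texts via Frequent Buckets

Given a bucketing, the heavy-hitter phase of Fre-E2T already yields a synthesizer.

### 4.1 The Complete Algorithm

Set $p_s=\varepsilon/4$, $\tau=\lceil6\ln(1/\delta)\rceil$ and $t_0=\lceil16\tau/\varepsilon\rceil$. **Algorithm 1** has three steps.

**Step 1: Partitioning.** Draw a public random partition. Each user finds the bucket that contains its text.

**Step 2: DP heavy hitters.** Each user reports its bucket with probability $p_s$. Keep the buckets with at least $\tau$ reports.

**Step 3: Bucket to text conversion.** Output the first text of each kept bucket, under a public enumeration of $X$.

Only Step 2 combines data from different users. It is the sample-and-threshold mechanism [5], which has a two-server implementation [26].

### 4.2 Privacy Analysis

**Theorem 2 (Guarantees of Algorithm 1).** *Let $\varepsilon\le1$ and $\delta\le1/4$. With an $(r,D,1/8)$-bucketing, Algorithm 1 is an $(r,D,t_0)$-synthesizer. It has $(D+r^*,\tau,r^*,0)$-SSP for every $r^*$, and it is $(\varepsilon,\delta)$-DP for every fixed partition.*

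*Proof.* Adding a user changes one count from $\mathrm{Bin}(n-1,p_s)$ to $\mathrm{Bin}(n,p_s)$. The ratio of the new to the old probability at $k$ is $(1-p_s)n/(n-k)$. It is always at least $1-p_s\ge e^{-\varepsilon}$, and it is at most $1+2p_s\le e^\varepsilon$ for $k\le2p_sn$. The probability of staying below $\tau$ can only decrease. The remaining outcomes have $k\ge\max(\tau,2p_sn)$, and so have probability at most $e^{-\tau/6}\le\delta$ by a Chernoff bound. This proves privacy.

Every output has $\tau$ inputs within distance $D$. This gives precision and, by the triangle inequality, SSP.

For recall, fix $t_0$ neighbors of a frequent text. By Markov's inequality, at least half of them share its bucket with probability at least $3/4$. The expected number of reports is then at least $2\tau$, so the bucket is dropped with probability at most $e^{-\tau/4}\le1/4$. ∎

## 5 Extracting Buckets from a Private Mechanism

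A locator need not look like a hash. It may ignore any single text, and it may depend on the whole dataset in an arbitrary way. We show that a hash exists nevertheless.

For $t\ge2$, put $m=\lfloor4te^{2\varepsilon}/p\rfloor+1$. Let $L=L(t,\varepsilon,p)$ be the least integer such that every $t$-coloring of the $t$-subsets of $[L]$ has a homogeneous set of size $t-2+2m$. For fixed $\varepsilon$ and $p$, it is at most a tower of twos of height $O(t)$ [14].

**Theorem 3 (Locators yield bucketings).** *Suppose $X$ has an $(r,R,t,p)$-locator with $t\ge2$ and*
$$\delta\le\frac{p}{4t(1+e^\varepsilon)}.\tag{1}$$
*Then, for every $\eta\in(0,1)$, $X$ has an $\big(\frac{\eta^2r}{14L},\,2R+2r,\,\eta\big)$-bucketing.*

The idea is as follows. If no bucketing exists, some random walk with short steps tends to escape every set of diameter $2R+2r$. We place users along a path of this walk, and the locator sees only their positions. Its output may be far from the path compared with $r$. Even so, it defines a potential that decays along both unseen ends of the path. The peak of the potential therefore lies between the first and last user. No private algorithm can find such a position.

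### 5.1 Two Ingredients

**Lemma 4 (Decaying potentials).** *Let $Y\subseteq X$ be finite and have no $(s,D,\eta)$-bucketing. Then there is a reversible Markov chain $P$ on a nonempty $U\subseteq Y$, with steps of length at most $s$, that has the following property. For each $S\subseteq U$ of diameter at most $D$ there is $u_S:U\to[0,\infty)$, positive exactly on $S$, with*
$$(Pu_S)(a)\le e^{-\eta^2/8}\,u_S(a)\qquad\text{for all }a\in S.$$

*Proof.* By the minimax theorem, there is a distribution $c$ on unordered pairs at distance at most $s$ such that every partition of $Y$ into sets of diameter at most $D$ cuts weight more than $\eta$.

For $U\subseteq Y$, let $\pi_U(a)=\sum_{b\in U}c(a,b)$. Start with $U=Y$. While some nonempty $S\subseteq U$ of diameter at most $D$ satisfies $c(S,U\setminus S)\le\frac\eta2\pi_U(S)$, remove $S$ from $U$. A removal deletes pairs of total weight at least $\pi_U(S)/2$ and cuts at most an $\eta$ fraction of that weight. If $U$ became empty, the removed sets would form a partition cutting weight at most $\eta$. So the process stops at a nonempty $U$. Writing $\pi=\pi_U$, we then have
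$$c(S,U\setminus S)>\tfrac\eta2\,\pi(S)\tag{2}$$
for all nonempty $S\subseteq U$ of diameter at most $D$. Singletons show that $\pi>0$. Define $P(a,b)=c(a,b)/\pi(a)$.

Fix such an $S$, and let $P_S$ be the restriction of $P$ to $S\times S$. Let $\beta$ be its spectral radius and $f\ge0$ a Perron eigenvector, extended by zero and scaled so that $\sum_a\pi(a)f(a)^2=1$. We use Cheeger's argument. Applying (2) to the level sets of $f^2$, and then Cauchy–Schwarz, gives
$$\frac\eta2\le\frac12\sum_{a,b\in U}c(a,b)\,|f(a)^2-f(b)^2|\le\frac12\sqrt{(2-2\beta)(2+2\beta)}.$$
Hence $\beta\le\sqrt{1-\eta^2/4}<\gamma:=e^{-\eta^2/8}$. The series $u_S=\sum_{n\ge0}\gamma^{-n}P_S^n\mathbf 1$ therefore converges. It satisfies $u_S\ge1$ and $P_Su_S=\gamma(u_S-\mathbf 1)$. Extend it by zero outside $S$, and set $u_\emptyset=0$. ∎

**Lemma 5 (No private interior point).** *Assume (1). No $(\varepsilon,\delta)$-DP algorithm on subsets of $[L]$ outputs, for every $t$-subset $I$, a point of $[\min I,\max I]$ with probability at least $p/2$.*

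*Proof.* Suppose one does. Color $\{i_1<\dots<i_t\}$ by an index $j<t$ such that the output lies in $[i_j,i_{j+1}]$ with probability at least $p/(2t)$. Take a homogeneous set of size $t-2+2m$, and let $j$ be its color. Let $I_0$ consist of its first $j-1$ and last $t-j-1$ elements.

The other elements form $m$ consecutive pairs, which span disjoint intervals. Adding a pair to $I_0$ gives its interval probability at least $p/(2t)$. By two applications of DP, on input $I_0$ each of these intervals has probability at least
$$e^{-2\varepsilon}\Big(\frac p{2t}-(1+e^\varepsilon)\delta\Big)\ge\frac{e^{-2\varepsilon}p}{4t}>\frac1m.$$
This is impossible. ∎

### 5.2 Proof of Theorem 3

Put $s=\eta^2r/(14L)$ and $D=2R+2r$. It suffices to bucket every finite $Y\subseteq X$. Indeed, the equivalence relations whose classes have diameter at most $D$ form a compact subset of $\{0,1\}^{X\times X}$. Extend each finite bucketing by singletons and take a weak limit along an exhaustion of $X$. The separation bounds pass to the limit, since each concerns one coordinate.

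Suppose that a finite $Y$ has no $(s,D,\eta)$-bucketing. Take $U$, $P$ and the functions $u_S$ from Lemma 4. Let $k=\lceil8\ln5/\eta^2\rceil\le14/\eta^2$, so that $kLs\le r$ and $e^{-k\eta^2/8}\le1/5$. Consider the following algorithm on input $I\subseteq[L]$.

1. Run $P$ from its stationary distribution for $kL$ steps. Let $a_j$ be the position at time $kj$.
2. Run the locator on the multiset $\{a_i:i\in I\}$ to get $y$. If $y=\bot$, output $1$.
3. Put $S=U\cap B(y,R+r)$ and output an index $J\in[L]$ that maximizes $u_S(a_J)$.

The walk is independent of $I$, and neighboring sets $I$ give neighboring multisets. So this algorithm is $(\varepsilon,\delta)$-DP.

Let $I=\{i_1<\dots<i_t\}$. The whole trajectory has diameter at most $r$. Hence, with probability at least $p$, the text $y$ is within $R$ of some $a_i$ with $i\in I$. Condition on such a $y$ and on the trajectory between times $ki_1$ and $ki_t$. This fixes $S$, which has diameter at most $D$ and surely contains the entire trajectory.

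The locator saw nothing outside this time window. So the rest of the trajectory is still a $P$-walk forward from $a_{i_t}$ and, by reversibility, a $P$-walk backward from $a_{i_1}$. For $1\le j\le L-i_t$, Lemma 4 gives
$$\mathbb E\,u_S(a_{i_t+j})\le5^{-j}\,u_S(a_{i_t}).$$
Since $u_S(a_{i_t})>0$, Markov's inequality shows that some later index reaches the value $u_S(a_{i_t})$ with probability at most $\sum_{j\ge1}5^{-j}=1/4$. Likewise, some index before $i_1$ reaches the value $u_S(a_{i_1})$ with probability at most $1/4$. If neither happens, then $J\in[i_1,i_t]$.

The algorithm therefore finds an interior point with probability at least $p/2$. This contradicts Lemma 5. ∎

### 5.3 The Dichotomy

**Theorem 6 (Scale-free threshold).** *Let $X$ be any nonempty countable metric space, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^2/16$.*

*(a) If $X$ has property A, then*
$$\frac{\ln(1/\delta)}{2\varepsilon}\le t^*(X)\le t_0=O\Big(\frac{\log(1/\delta)}\varepsilon\Big),$$
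*and Algorithm 1 attains the upper bound.*

*(b) Otherwise,*
$$\frac1{30\delta}<t^*(X)\le\Big\lceil\frac1\delta\Big\rceil,$$
*and publishing each text independently with probability $\delta$ attains the upper bound.*

*Proof.* The lower bound in (a) holds for every $X$. By precision, a synthesizer outputs nothing on the empty dataset. On $t$ copies of one text it outputs something with probability at least $1/2$. Applying DP $t$ times gives $1/2\le\delta e^{t\varepsilon}/\varepsilon$. Since $\varepsilon\ge4\sqrt\delta$, we get $t\ge\ln(1/\delta)/(2\varepsilon)$. In particular, $t^*(X)\ge2$. The upper bound in (a) is Theorem 2.

Random publication is $(0,\delta)$-DP and outputs only inputs. It releases one of $\lceil1/\delta\rceil$ given texts with probability at least $1-1/e$. This gives the upper bound in (b), with $R=r$.

Finally, suppose $t=t^*(X)\le1/(30\delta)$. Then (1) holds with $p=1/2$, because $8(1+e)<30$. Given $s>0$ and $\eta\in(0,1)$, apply Theorem 3 to the synthesizer for $r=14Ls/\eta^2$. It yields an $(s,D,\eta)$-bucketing with $D$ finite. So $X$ has property A. ∎

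**Embeddings are necessary.** The probability that $x$ and $y$ share a bucket is a positive semidefinite kernel. Under the hypothesis of Theorem 3, there is thus a map $E$ from $X$ to the unit sphere of a Hilbert space with
$$\langle E(x),E(y)\rangle\ge1-\eta\ \text{ if }\operatorname{dist}(x,y)\le\tfrac{\eta^2r}{14L},\qquad\langle E(x),E(y)\rangle=0\ \text{ if }\operatorname{dist}(x,y)>2R+2r.$$

**Embeddings are not sufficient.** The finitely supported $0/1$ vectors in Hilbert space lack property A ([24], or Theorem 9(b) below). So do certain families of bounded-degree graphs that embed coarsely in Hilbert space [3]. Both fall under case (b).

## 6 Normed Embedding Spaces

When the steps of the walk commute, we can test many of them in parallel, and the tower disappears. Write $|v|=\operatorname{dist}(v,0)$, and let $\nu+v$ be the translate of a measure $\nu$ by $v$.

**Theorem 7 (Quadratic loss).** *Let $X$ be an abelian group with a translation-invariant metric whose balls are finite, such as a Hamming cube or a lattice under any norm. Suppose $X$ has an $(r,R,t,p)$-locator with $t\ge2$. For an integer $\ell\ge1$, put*
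$$\eta=\frac{4t}p\Big(\frac{e^\varepsilon}{\sqrt\ell}+\delta\Big).$$
*Then some distribution $\nu$ on $B(0,R+2r)$ satisfies $\mathrm{TV}(\nu,\nu+v)\le\eta/2$ for all $|v|\le r/\ell$. Consequently, $X$ has an $(r/\ell,\,2R+4r,\,\eta)$-bucketing.*

The proof is in Appendix A. Each user holds a random subset sum of $\ell$ short vectors. If the output distribution were sensitive to short shifts, it would reveal enough about these subsets to trace a user.

Theorem 7 leads to an explicit answer for every norm. For a norm $\|\cdot\|$ on $\mathbb R^d$, define
$$\lambda=\inf\Big\{(\mathbb E\|g\|^2)^{1/2}:\ g\sim\mathcal N(0,\Sigma),\ \Sigma\succ0,\ x^\top\Sigma^{-1}x\le\|x\|^2\text{ for all }x\Big\}.$$
For example, $\lambda=\sqrt d$ for the $\ell_2$ norm and $\lambda=\Theta(d)$ for the $\ell_1$ norm.

**Theorem 8 (Every norm).** *Let $X=\mathbb Q^d$ under any norm, with $d\ge2$, $\varepsilon\le1$ and $\delta\le1/4$.*

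*(a) For every $r$, Algorithm 1 gives an $(r,O(\lambda r),t_0)$-synthesizer.*

*(b) Every $(r,R,t,1/2)$-locator with $t\ge2$ and $\delta\le1/(32t\ln d)$ satisfies*
$$R+r\ge\frac{\lambda r}{t^2\operatorname{polylog}d}.$$

The proof is in Appendix B. For constant $\varepsilon$, $\delta=d^{-\Theta(1)}$ and $t_0\le t\le\operatorname{polylog}d$, the optimal ratio $R/r$ is therefore $\lambda$ up to polylogarithmic factors. In this regime, a curator improves on bucketing by at most such a factor.

## 7 Design Choices and Limitations

**The losses in resolution.** Neither loss can be reduced by much.

**Theorem 9 (Tightness).** *Let $\varepsilon=1$ and $\delta\le1/100$, and let $r\ge2$ be an integer.*

*(a) For every $D$, some finite 4-regular graph has no $(1,D,1/2)$-bucketing, yet has an $(r,r,t,1/2)$-locator with $t=\log^*r\cdot\operatorname{polylog}(\log^*r/\delta)$.*

*(b) For $d\ge2$, the Hamming cube $\{0,1\}^d$ has no $(1,D,1/2)$-bucketing with $D<d/4$, yet has an $(r,4r,t,1/2)$-locator with $t=O\big(\sqrt{r\log d\,\log(1/\delta)}+\log(1/\delta)\big)$.*

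The proof is in Appendix C. Taking $\delta=(\log^*r)^{-2}$ and $r$ large in (a), condition (1) holds. So the factor $L$ in Theorem 3 must be a tower of height $t/\operatorname{polylog}t$. Taking $d=r^2$ and $\delta=r^{-2}$ in (b) shows that Theorem 7 needs $\ell=\Omega(t^2/\log^2t)$ to reach $\eta=1/2$.

**Limitations.** A bounded space has property A trivially. For one fixed bounded embedding space, the informative results are therefore the quantitative ones, Theorems 3 and 7. Our bucketings are shown to exist, but they need not be efficiently computable. The SSP guarantee of Algorithm 1 covers texts that are infrequent at radius $D+r^*$, which can be much larger than $r$. Finally, Theorem 9 concerns locators. We do not know whether the tower is still necessary if one starts from a full synthesizer.

## 8 Conclusion

At a threshold that does not depend on the similarity radius, similar texts are either about as easy to release as exact duplicates, or need as many users as publishing raw texts at random. Property A separates the two cases, and in the first one sampling and thresholding random buckets is optimal up to a constant factor. For normed embeddings and polylogarithmic thresholds, the same design also has a nearly optimal output radius.

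## A Proof for Translation-Invariant Metrics

We prove Theorem 7 in three steps.

**An equivariant locator.** Let $\mathcal A$ be the locator. Take finite sets $F_n\subseteq X$ with $|F_n\triangle(F_n+v)|/|F_n|\to0$ for all $v$. Such sets exist in every countable abelian group. By a diagonal argument, along a subsequence the limits
$$K(V,y)=\lim_n\ \mathbb E_{z\in F_n}\Pr[\mathcal A(V+z)=y+z]$$
exist for all $V$ and all $y\in X$. Assign the missing mass to $\bot$. Then $K(V+v,y+v)=K(V,y)$.

The success probability passes to the limit because balls are finite. The DP inequality passes to the limit for finite subsets of $X$ and their complements, and then to all sets by monotone limits. So we may assume that $\mathcal A$ commutes with translations.

**Short shifts are hard to detect.** Fix a distribution $\kappa$ on $B(0,r/\ell)$. For $j\in[\ell]$, independently draw $v_j\sim\kappa$ and $\theta_j\in(0,1)$ with density $1/(\pi\sqrt{\theta(1-\theta)})$. Then draw independent bits $b_{ij}\sim\mathrm{Bernoulli}(\theta_j)$ for $i\in[t]$. User $i$ holds $x_i=\sum_jb_{ij}v_j$. These texts lie in $B(0,r)$ and have diameter at most $r$. Let $y$ be the output of $\mathcal A$ on them.

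Let $\nu_0$ be the law of $y$, restricted to $X$, when column $j$ of the bit matrix is replaced by zeros. It depends on neither $j$ nor $v_j$, and $\nu_0(B(0,R+r))\ge p$. If the column is replaced by ones, the law given $v_j$ is $\nu_0+v_j$. Define
$$\Delta=\mathbb E_{v\sim\kappa}\|\nu_0-(\nu_0+v)\|_1,\qquad f_v(y)=\operatorname{sign}\big(\nu_0(y-v)-\nu_0(y)\big),\qquad f_v(\bot)=0.$$
The function $h(\theta)=\mathbb E[f_{v_j}(y)\mid\theta_j=\theta]$ is a polynomial with $h(1)-h(0)=\Delta$.

Put $\xi_{ij}=(b_{ij}-\theta_j)/\sqrt{\theta_j(1-\theta_j)}$. Differentiating the Bernoulli likelihood gives
$$\mathbb E\Big[f_{v_j}(y)\sum_i\xi_{ij}\ \Big|\ \theta_j=\theta\Big]=\sqrt{\theta(1-\theta)}\;h'(\theta).$$
Integrate over $\theta$ and sum over $j$. With $Z_i=\sum_jf_{v_j}(y)\,\xi_{ij}$, we obtain $\sum_i\mathbb EZ_i=\ell\Delta/\pi$.

Define $Z_i'$ in the same way from the output $y'$ of $\mathcal A$ without user $i$. Given $y'$ and all the $v_j$ and $\theta_j$, the variables $\xi_{i1},\dots,\xi_{i\ell}$ are independent with mean $0$ and variance $1$. Hence $\mathbb E|Z_i'|\le\sqrt\ell$. Given all the $v_j$, $\theta_j$ and bits, $\max(Z_i,0)$ is a function of the output bounded by $\sum_j|\xi_{ij}|$. So DP gives $\mathbb EZ_i\le e^\varepsilon\sqrt\ell+\delta\ell$, and therefore
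$$\Delta\le\pi t\big(e^\varepsilon/\sqrt\ell+\delta\big).$$

**Truncation.** Let $\psi(y)$ be $(R+2r-|y|)/r$ clipped to $[0,1]$, and let $\nu$ be the normalization of $\psi\nu_0$. The function $\psi$ is $(1/r)$-Lipschitz, and $\psi\nu_0$ has mass at least $p$. Since $t\ge2$,
$$\mathbb E_{v\sim\kappa}\mathrm{TV}(\nu,\nu+v)\le\frac{\Delta+1/\ell}{2p}\le\frac\eta2.$$
The left side is convex in $\nu$ and linear in $\kappa$, and both range over finite-dimensional simplices. By the minimax theorem, one $\nu$ works for all $v\in B(0,r/\ell)$. Lemma 1 with $\mu_x=\nu+x$ gives the bucketing. ∎

## B Proof for Normed Spaces

We prove Theorem 8.

**Part (a).** Take an admissible $\Sigma$ with $(\mathbb E\|g\|^2)^{1/2}\le2\lambda$. If $\|x-y\|\le r$, then the laws of $x+16rg$ and $y+16rg$ are within $1/32$ in total variation. Conditioning on $\|g\|\le16\lambda$ changes each law by at most $1/64$. Now round to a fixed rational grid, moving each point by at most $\lambda r$. This gives distributions $\mu_x$ on $B(x,257\lambda r)$ with $\mathrm{TV}(\mu_x,\mu_y)\le1/16$. Apply Lemma 1 and Theorem 2.

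**Part (b).** For linearly independent $u_1,\dots,u_k$ in the unit ball, let
$$K_u=\Big\{a\in\mathbb R^k:\Big\|\sum_ia_iu_i\Big\|\le1\Big\},\qquad\omega=\sup_{k,u}\ \operatorname{vol}_k(K_u)^{-1/k}.$$
We use two theorems of [12]. The vector balancing constant from the unit ball to itself is $O(\log d)\,\omega$, and $\lambda$ is at most $O(\log^{2.5}d)$ times that constant. Together they give
$$\lambda\le O(\log^{3.5}d)\,\omega.\tag{3}$$

Decreasing $r$ by at most a factor of two, we may take it to be rational. Fix rational vectors $u_i$ as above, and put $\ell=\lceil(32et\ln d)^2\rceil$ and $s=r/\ell$. Consider the lattice generated by the vectors $(s/d)u_i$, identified with $\mathbb Z^k$. Moving the output to a nearest lattice point gives an $(r,2R,t,1/2)$-locator on this lattice. By Theorem 7, there is a distribution $\nu$ on the lattice points of norm at most $2R+2r$ with
$$\mathrm{TV}(\nu,\nu+je_i)\le\alpha:=\frac1{4\ln d}\qquad(0\le j<d,\ i\in[k]).$$

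Let $Y\sim\nu$ and fix $i$. Let $\bar\nu$ be the average of these $d$ translates. Since $\mathrm{TV}(\nu,\bar\nu)\le\alpha$, the set $\{\nu>2\bar\nu\}$ has $\nu$-mass at most $2\alpha$. Also, $\bar\nu(y)\le\Pr[Y_{-i}=y_{-i}]/d$. So outside that set, the conditional probability of $y_i$ given $y_{-i}$ is at most $2/d$. By the chain rule for entropy,
$$H(Y)\ge\sum_iH(Y_i\mid Y_{-i})\ge k(1-2\alpha)\ln(d/2).$$

On the other hand, the cubes $y+[0,1)^k$ with $y$ in the support of $\nu$ are disjoint and lie in $\frac{d(2R+3r)}sK_u$. So $e^{H(Y)}$ is at most the volume of that body. Taking $k$-th roots and using $d^{-2\alpha}=e^{-1/2}$ gives
$$2R+3r\ge\frac r{4\ell}\operatorname{vol}_k(K_u)^{-1/k}.$$
By continuity, rational vectors approach the supremum $\omega$. Now apply (3). ∎

## C Proof of Tightness

We prove Theorem 9. In both parts, we first sort the input, keep its first $t$ texts, and pad with $\bot$ to exactly $t$ records. Adding a text then replaces at most one record. So it suffices to prove privacy under replacement.

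### C.1 Graphs of Large Girth

Take a finite connected 4-regular graph of girth greater than $\max(4r,2D+1)$. Such graphs exist by a theorem of Erdős and Sachs. Each bucket of diameter at most $D$ induces a forest, so fewer than $|X|$ of the $2|X|$ edges are uncut. Hence there is no $(1,D,1/2)$-bucketing (compare [29]).

The locator uses two published results, both for privacy under replacement.

- There is a $(1,\delta)$-DP algorithm that, given $\log^*r\cdot\operatorname{polylog}(\log^*r/\delta)$ numbers in $\{0,\dots,r\}$, outputs an integer between their minimum and maximum with probability at least $0.9$ [11].
- Running a $(1,\delta)$-DP algorithm on $n$ records sampled with replacement from $t\ge2n$ records is $(6n/t,\ 4e^{6n/t}n\delta/t)$-DP [9].

With $t=12n$, it therefore suffices to give a $(1,\delta)$-DP algorithm on $n$ independent samples from the empirical distribution $\mu$.

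In a set of diameter at most $r$, the geodesics $[x,y]$ are unique, and their union is a tree of diameter at most $r$. Any three of its points have a *median*, the vertex common to their three geodesics. The algorithm splits the samples into disjoint groups. A group that contains $\bot$ or has diameter above $r$ reports $0$ in Step 1 and casts no vote in Step 2.

**Step 1: Finding a scale.** Each of $n_1$ groups of six samples computes the medians $z,z'$ of its two triples and reports $W=\operatorname{dist}(z,z')$. Run the interior-point algorithm on the reports with ranks in $(0.75n_1,0.85n_1]$. Call the result $w$.

**Step 2: Voting.** Draw $48000$ independent uniformly random orders of $X$. Each of $n_2$ groups of five samples consists of two points $x,y$ and a triple with median $z$. The group picks one of the orders at random and votes for the first vertex of $I=[x,y]\cap B(z,2w)$, if there is one. Apply sample-and-threshold to the votes with privacy parameters $(1/2,\delta/3)$. Output any released vertex, or $\bot$ if there is none.

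**Privacy.** Replacing a sample replaces at most one selected report or one vote, and it affects only one of the two steps. So the algorithm is $(1,\delta)$-DP.

**Utility.** Let the input consist of $t$ texts of diameter at most $r$, spanning a tree $T$. All votes lie in $T$, so any released vertex is within $r$ of the inputs. It remains to show that some vertex is released.

Take $n_1$ large enough for the interior-point algorithm and for the Dvoretzky–Kiefer–Wolfowitz inequality with error $0.05$. Then, with probability at least $0.89$, a fresh report $W$ satisfies
$$\Pr[W\le w]\ge0.7,\qquad\Pr[W\ge w]\ge0.1.$$
Fix such a $w$. Root $T$ at a vertex $o$ for which every component of $T-o$ has $\mu$-mass at most $1/2$. For $v\ne o$, let $a_v\le1/2$ be the mass of the subtree at $v$. A median lies in that subtree exactly when at least two of its three points do. This has probability $3a_v^2-2a_v^3\le\min(3a_v^2,1/2)$. We draw two conclusions.

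First, $z$ and $z'$ lie in the same component of $T-o$ with probability at most $1/2$. Otherwise $W$ is the sum of their depths. Hence $\Pr[\operatorname{dist}(z,o)\le w]\ge0.2$.

Second, let $q=\lceil w/2\rceil$. If $q\ge1$, then $W\ge w$ forces $z$ or $z'$ to have depth at least $q$. So $\sum_v3a_v^2\ge0.05$, where $v$ ranges over the vertices of depth $q$. Since $\sum_va_v\le1$, one of them has $a_v\ge1/60$. Then $[x,y]\supseteq[o,v]$ with probability at least $1/120$. If $q=0$, the same bound holds with $v=o$.

The two events are independent, and together they imply $I\supseteq[o,v]$. So this inclusion has probability at least $1/600$. The set $I$ has at most $4w+1\le8(q+1)$ vertices, while $[o,v]$ has $q+1$. Under a random order, the vote therefore equals the first vertex of $[o,v]$ with probability at least $1/4800$.

Call an order *good* if this probability, conditioned on the order, is at least $1/9600$. A random order is good with probability at least $1/9600$, so one of our orders is good except with probability $e^{-5}$. In that case, one fixed vertex receives each vote independently with probability bounded below by a constant. With $n_2=O(\log(1/\delta))$, it is released with probability at least $0.9$. The overall success probability exceeds $1/2$, and $t=12(6n_1+5n_2)$. ∎

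### C.2 Hamming Cubes

Fix a base point in a bucket of diameter at most $D$. Each vertex of the bucket has at most $D$ neighbors closer to the base point, and each edge inside the bucket is counted once in this way. So at most a $2D/d<1/2$ fraction of the edges are uncut. This rules out a $(1,D,1/2)$-bucketing.

The locator uses the weighting idea of FriendlyCore [28]. Let $n_i$ be the number of records within distance $r$ of $x_i$, with $n_i=0$ if $x_i=\bot$. Give $x_i$ the weight $\max(0,2n_i/t-1)$, and let $W$ be the total weight. Output $\bot$ unless $W>0$ and $W+\mathrm{Lap}(8)\ge3t/4$. Otherwise, add $\mathcal N(0,\sigma^2I)$ to the weighted mean and round each coordinate to $\{0,1\}$.

**Privacy.** A replacement changes the weighted empirical measure by at most $4$ in $\ell_1$ norm. Take $t\ge C\log(1/\delta)$ for a large constant $C$. If either dataset has $W<t/2$, both pass the test with probability at most $\delta$.

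Otherwise, some point has positive weight in both datasets. Within one dataset, any two points of positive weight share a neighbor. So every point of positive weight is within Hamming distance $2r$ of that common point. The normalized weights differ by at most $16/t$ in $\ell_1$ norm, so the two means differ by at most $16\sqrt{2r}/t$ in Euclidean norm. The test is $(1/2,0)$-DP, and a suitable $\sigma=O(\sqrt{r\log(1/\delta)}/t)$ makes the Gaussian step $(1/2,\delta)$-DP.

**Utility.** On $t$ texts of diameter at most $r$, all weights equal $1$. For the stated $t$, with probability at least $1/2$ the test passes and every noise coordinate is below $1/4$ in absolute value. The output can then differ from $x_1$ only in coordinates where at least $t/4$ records differ from $x_1$. There are at most $4r$ such coordinates. ∎
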